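\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}

\begin{document}

\title{\bf The Half-Integral Directed Four-Path Problem\\ is NP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that it is NP-complete to decide whether four given pairs of vertices in a
directed graph can be joined by paths so that no edge is used by three of the paths.
The same holds for vertices in place of edges. The problem was known to be polynomial
for three pairs and NP-complete for five, so this settles the last open case of the
half-integral directed disjoint paths problem.
\end{abstract}

\section{Introduction}

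Consider a directed graph $G$ with $d$ edges and $n$ pairs of terminals
$(s_1,t_1),\dots,(s_n,t_n)$, and choose a path from $s_l$ to $t_l$ for each $l$.
As in \cite{AENYZ,KOS}, an edge lying on $k$ or more of these paths is
{\em $k$-vulnerable}. We ask whether the paths can be chosen with no $k$-vulnerable
edge. For instance, if four shipments must be made, each with its own origin and
destination, then the case $k=3$ asks for routes on which an attack on a single
edge harms at most half of the shipments.

Kaibel, Onn and Sarrabezolles \cite{KOS} showed that if all pairs are equal then much
more can be done in polynomial time, even for variable $n$: the numbers of
$n$-vulnerable, $(n-1)$-vulnerable, \dots, $1$-vulnerable edges can be minimized
lexicographically. They ended by observing that this fails for unequal pairs, since
the case $k=2$ is the directed disjoint paths problem, which Fortune, Hopcroft and
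Wyllie \cite{FHW} proved NP-complete for $n=2$.

The next case, $k=3$, is known as the {\em half-integral} directed disjoint paths
problem, and is usually stated for vertices rather than edges. Its complexity for
fixed $n$ was asked in \cite[Problem 9.5.8]{BG}. It is polynomial for every fixed $n$
in acyclic graphs \cite{AKMR} and in highly connected graphs \cite{EMW}.
Giannopoulou, Kawarabayashi, Kreutzer and Kwon \cite{GKKK} showed how to find a
half-integral solution in polynomial time for fixed $n$ whenever a disjoint one exists,
and conjectured that the problem itself is polynomial for every fixed $n$.
This was refuted by Bentert, Cavallaro, Heindl, Kawarabayashi, Kreutzer and Schr\"oder
\cite{BCHKKS}, who proved NP-completeness for $n\geq5$ and gave a polynomial time
algorithm for $n=3$. They posed $n=4$ as the one remaining case, noting that it might
be polynomial as well.

In the notation of \cite{KOS}, write $A$ for the vertex-edge incidence matrix of $G$,
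write $b^l$ for the vector with entry $-1$ at $s_l$, entry $1$ at $t_l$ and zeros
elsewhere, and write $f_k(x^1,\dots,x^n)$ for the number of entries of $\sum_l x^l$
that are at least $k$. The question is then whether the following program has value zero:
\begin{equation}\label{problem}
\min\{f_3(x^1,\dots,x^n)\ :\ x^l\in\{0,1\}^d,\ Ax^l=b^l,\ l=1,\dots,n\}\ .
\end{equation}
We settle the remaining case.

\begin{theorem}\label{main}
Given a directed graph and four pairs of terminals, it is NP-complete to decide
whether the pairs can be joined by paths with no edge on three of them, that is,
whether \eqref{problem} has value zero for $n=4$. It is also NP-complete to decide
whether they can be joined by paths with no vertex on three of them.
Both statements hold even if $(s_1,t_1)=(s_2,t_2)$.
\end{theorem}

Together with the algorithm of \cite{BCHKKS} this completes the classification.

\begin{corollary}\label{dichotomy}
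For fixed $n$, the half-integral directed disjoint paths problem, for edges or for
vertices, is polynomial time solvable if $n\leq3$ and NP-complete if $n\geq4$.
\end{corollary}

The outline of our reduction is that of \cite{FHW}, also followed in \cite{BCHKKS}.
The paths are forced through a chain of switches, each of which leaves one of two
channels free, and the free channels are then used to verify a formula. The difficulty
is to build a switch, since a path may now share a vertex with another and so slip
out of the chain. In \cite{BCHKKS} three paths make the choice and two more paths
carry it out. Our switch instead uses both ends of each of the four paths, so that
eight path segments run through it, and it must keep the two ends of each path from
joining early. One device, sending two paths across a third at two different
vertices, is borrowed from \cite{BCHKKS}.

Section \ref{proof} constructs the switch, proves that it has only two states, and
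deduces the theorem and its corollary. Section \ref{remarks} gives quantitative
consequences and an open question.

\section{Proof}\label{proof}

We work with the vertex version until the end of the section. A {\em solution}
consists of simple paths $P_1,\dots,P_4$, with $P_l$ from $s_l$ to $t_l$, such that
each vertex is on at most two of them. Two paths {\em fill} a vertex if both contain it.

We explore a solution with eight {\em tracers}. The forward tracer $l^+$ walks along
$P_l$ from $s_l$, and the backward tracer $l^-$ walks along $P_l$ from $t_l$, against
the direction of the edges. The tracers of $P_1,P_2$ are {\em heavy}. The others form
two {\em teams}: team $0$ is $3^+,4^-$ and team $1$ is $4^+,3^-$. A vertex is
{\em closed} to a tracer in each of the following cases:
\begin{itemize}\itemsep0pt
\item the tracer has already visited it;
\item it is filled by two paths other than that of the tracer;
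\item it is not a terminal, and all vertices to which the tracer could move from it
are closed to the tracer.
\end{itemize}
A tracer never moves to a vertex closed to it. Whenever we assert that a tracer makes
some move, the reason is that its other options are closed.

\medskip
A {\em switch} consists of a selector and a ladder. We define it by listing a route for
each tracer in each of two {\em states}, $0$ and $1$. All routes, including those of
backward tracers, are written in the direction of the edges. The {\em selector} is the
union of the following routes:
\[
\begin{array}{c|l|l}
 & \text{state }0 & \text{state }1\\ \hline
1^+ & \al\ y'\ g_1\ p\ p'\ \al_0^0 & \al\ y\ g_0\ q\ \al_0^1\\
2^+ & \al\ y'\ g_1\ p\ p'\ \al_0^0 & \al\ y'\ g_0\ q'\ \al_0^1\\
1^- & \al_0^1\ q\ q'\ h_1\ z'\ \be & \al_0^0\ p\ m'\ h_0\ z\ \be\\
2^- & \al_0^1\ q\ q'\ h_1\ z'\ \be & \al_0^0\ p'\ m'\ h_0\ z'\ \be\\
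3^+ & \ga\ h_0\ z\ y\ g_0\ m\ m'\ \ga_0^0 & \ga\ z'\ z\ h_1\ m\ g_1\ p\ p'\ \ga_0^0\\
4^- & \ga_0^0\ m'\ h_0\ z\ y\ g_0\ \ga & \ga_0^0\ q\ q'\ h_1\ m\ g_1\ y\ y'\ \ga
\end{array}
\]
For reference, here are the in-neighbors and out-neighbors of its fourteen inner vertices:
\[
\begin{array}{c|l|l}
 & \text{in} & \text{out}\\ \hline
y   & \al,z,g_1 & y',g_0\\
y'  & \al,y & \ga,g_0,g_1\\
g_0 & y,y' & \ga,m,q,q'\\
g_1 & y',m & y,p\\
p   & g_1,\al_0^0 & p',m'\\
p'  & p,\al_0^0 & m',\al_0^0,\ga_0^0\\
m   & g_0,h_1 & g_1,m'
\end{array}
\qquad\qquad
\begin{array}{c|l|l}
 & \text{in} & \text{out}\\ \hline
z   & z',h_0 & \be,y,h_1\\
z'  & \ga,h_0,h_1 & \be,z\\
h_0 & \ga,m' & z,z'\\
h_1 & z,q' & z',m\\
q   & g_0,\al_0^1,\ga_0^0 & q',\al_0^1\\
q'  & g_0,q & h_1,\al_0^1\\
m'  & m,p,p',\ga_0^0 & h_0,\ga_0^0
\end{array}
\]

The {\em ladder} shares only $\al_0^0,\al_0^1,\ga_0^0$ with the selector.
In state $i$ the heavy tracers use {\em lane $i$}, which consists of the two routes
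\begin{equation}\label{lanes}
\begin{array}{ll}
1^+,2^+: & \al_0^i\ u_1^i\ \al_1^i\ u_2^i\ \al_2^i\ u_3^i\ \al_3^i\ u_4^i\ \al_4^i\ u_5^i\ \al_5^i\ ,\\[3pt]
1^-,2^-: & \be_5^i\ w_5^i\ \be_4^i\ w_4^i\ \be_3^i\ w_3^i\ \be_2^i\ w_2^i\ \be_1^i\ w_1^i\ \be_0^i\ .
\end{array}
\end{equation}
The two lanes are tied together by identifying vertices as follows:
\begin{equation}\label{identify}
\be_r^i=\al_r^{1-i}\quad (r=0,2,3,4),\qquad\quad
\al_r^0=\al_r^1=:\al_r,\quad \be_r^0=\be_r^1=:\be_r\quad (r=1,5).
\end{equation}
The four vertices $u_r^0,u_r^1,w_r^0,w_r^1$ form {\em rung $r$}.
For $i=0,1$, with $j=1-i$, the routes of team $i$ are
\begin{equation}\label{teams}
\begin{array}{c|l|l}
 & \text{state }i & \text{state }j\\ \hline
\text{forward} &
\ga_0^i\ w_2^j\ u_2^j\ \ga_1^i\ w_{3+i}^j\ v^i\ u_{3+i}^j\ \ga_2^i &
\ga_0^i\ w_1^i\ \ga_1^i\ w_{3+i}^i\ \ga_2^i\\[3pt]
\text{backward} &
\ga_2^i\ w_{3+i}^j\ v^i\ u_{3+i}^j\ \ga_1^i\ w_2^j\ u_2^j\ \ga_0^i &
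\ga_2^i\ u_{3+i}^i\ \ga_1^i\ u_1^i\ \ga_0^i
\end{array}
\end{equation}
Finally, {\em channel $i$} is the path $u_5^i\,v^i\,w_5^i$. The ladder is the union of
the routes \eqref{lanes} and \eqref{teams} and the two channels. It has a symmetry which
reverses all edges, exchanges the letters $\al,\be$, exchanges the letters $u,w$, and
exchanges forward and backward tracers, keeping each team.

Put $\de:=\ga_0^1$. The {\em left ports} of the switch are $\al,\be,\ga,\de$ and the
corresponding {\em right ports} are $\al_5,\be_5,\ga_2^0,\ga_2^1$. In each state, the
selector and ladder routes combine to give each tracer one route between a left port
and the corresponding right port. The lists above show directly that the following holds.

\begin{lemma}\label{routes}
In state $i$, each vertex is on at most two of the eight routes, the routes of $l^+$
and $l^-$ are disjoint for each $l$, and no route meets channel $1-i$.
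\end{lemma}

We now prove a converse. Suppose the switch lies in a larger graph whose other edges
meet it only at ports, or by entering $u_5^0,u_5^1$, or by leaving $w_5^0,w_5^1$.
Suppose also that no vertex of the switch other than a left port is a terminal.
A solution {\em enters the switch properly} if $1^+,2^+$ reach $\al$, $1^-,2^-$ reach
$\be$, team $0$ reaches $\ga$, team $1$ reaches $\de$, and each of the eight tracers
makes its next move along an edge of the switch. In particular, $P_1,P_2$ then fill
$\al,\be$ and $P_3,P_4$ fill $\ga,\de$.

\begin{lemma}\label{selector}
If a solution enters the switch properly, then for some $i\in\{0,1\}$ the tracers
$1^+,2^+$ visit $\al_0^i,u_1^i,\al_1$ and the tracers $1^-,2^-$ visit
$\be_0^i,w_1^i,\be_1$. Moreover, both tracers of team $0$ reach $\ga_0^0$ and make
their next move along an edge of the ladder.
\end{lemma}

\begin{proof}
Since $\be$ is closed to $3^+$, this tracer reaches $z$, passing only through vertices
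among $h_0,z'$. Since $\al$ is closed to $4^-$, this tracer reaches $y$, passing only
through vertices among $g_0,y'$.

\medskip\noindent
{\em Case 0: at least one of $P_3,P_4$ uses the edge $zy$.}
If $P_3$ uses it, then $P_3,P_4$ fill $y$. So $1^+,2^+$ move to $y'$, so $P_3,P_4$ both
continue from $y$ to $g_0$, so $1^+,2^+$ move on to $g_1$, and so $P_4$ enters $y$
from $z$. If $P_4$ uses it, then $P_3,P_4$ fill $z$. So $1^-,2^-$ move to $z'$, so
$P_3,P_4$ both enter $z$ from $h_0$, so $1^-,2^-$ move on to $h_1$, and so $P_3$
continues from $z$ to $y$. Hence both paths use $zy$ and both chains of conclusions hold.
Thus $3^+$ visits $\ga,h_0,z,y,g_0$ and $4^-$ visits $\ga,g_0,y,z,h_0$.
The following moves are now forced, one after another.
\begin{enumerate}\itemsep1pt
\item[(a)] $1^-,2^-$ move from $h_1$ to $q'$ and then to $q$.
\item[(b)] $3^+$ moves from $g_0$ to $m$ and then to $m'$, and $4^-$ moves from $h_0$
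to $m'$. So $P_3,P_4$ fill $m'$.
\item[(c)] $1^+,2^+$ move from $g_1$ to $p$ and then to $p'$.
\item[(d)] $3^+$ and $4^-$ move from $m'$ to $\ga_0^0$. Here $m$ is closed to $4^-$
because $g_0$ and $h_1$ are.
\item[(e)] $1^+,2^+$ continue through $\al_0^0,u_1^0,\al_1$, and $1^-,2^-$ continue
through $\al_0^1=\be_0^0,w_1^0,\be_1$.
\end{enumerate}
The neighbors of $\ga_0^0$ in the selector are $m'$, which both $3^+$ and $4^-$ have
visited, and $p',q$, which are filled by $P_1,P_2$. So the lemma holds with $i=0$.

\medskip\noindent
{\em Case 1: neither $P_3$ nor $P_4$ uses the edge $zy$.}
\begin{enumerate}\itemsep1pt
\item[(a)] $3^+$ moves from $z$ to $h_1$ and then, as $z'$ is closed to it, to $m$.
The tracer $4^-$ moves from $y$ to $g_1$. Now $y'$, and hence $g_0$, is closed to it,
so it moves to $m$ and then to $h_1$. So $P_3,P_4$ fill $h_1$ and $m$.
\item[(b)] $1^-,2^-$ both reach $h_0$, through vertices among $z,z'$, and move on to $m'$.
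\item[(c)] $3^+$ moves from $m$ to $g_1$, so $P_3,P_4$ fill $g_1$. Hence $1^+,2^+$ both
reach $g_0$, through vertices among $y,y'$.
\item[(d)] Now $z'$, and hence $z$, is closed to $4^-$, which moves from $h_1$ to $q'$
and then to $q$. Likewise $y'$, and hence $y$, is closed to $3^+$, which moves from
$g_1$ to $p$ and then to $p'$.
\item[(e)] $1^+,2^+$ both reach $\al_0^1$, through vertices among $q,q'$. Then $q'$,
and hence $q$, is closed to them. So they move to $u_1^1$ and, as $P_3,P_4$ fill
$\de$, to $\al_1$.
\item[(f)] $4^-$ moves from $q$ to $\ga_0^0$. Since $\al_1$ is closed to $3^+$, this
tracer goes from $p'$ to $\ga_0^0$, either directly or through $\al_0^0,u_1^0$.
In both cases $P_3,P_4$ fill $\ga_0^0$.
\item[(g)] $1^-,2^-$ both go from $m'$ to $\al_0^0=\be_0^1$, through vertices among
$p,p'$. Then $p$, and hence $p'$, is closed to them. So they move to $w_1^1$ and
then to $\be_1$.
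\end{enumerate}
Finally, $m'$ is filled by $P_1,P_2$; the vertex $q'$, and hence $q$, is closed to
$3^+$; and the vertex $p$, and hence $p'$, is closed to $4^-$.
So the lemma holds with $i=1$.
\end{proof}

Step (f) needs the two lanes to merge at $\al_1$, where the heavy tracers lose the
state. Rungs $1$ and $2$ let the teams read the state and hand it back. Rungs $3$ and
$4$ then bring a team to the middle of channel $i$, which stops $P_1$ and $P_2$ from
using that channel as a shortcut.

\begin{lemma}\label{ladder}
If a solution enters the switch properly, then for some $i\in\{0,1\}$ the heavy tracers
follow all of lane $i$, and teams $0$ and $1$ reach $\ga_2^0$ and $\ga_2^1$ respectively.
No tracer makes its next move from its right port along an edge of the switch.
\end{lemma}

\begin{proof}
Take $i$ from Lemma \ref{selector} and put $j=1-i$. Then $P_1,P_2$ fill
$\al_0^0,\al_0^1,u_1^i,w_1^i,\al_1,\be_1$, and $P_3,P_4$ fill $\ga_0^0,\ga_0^1$.
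These facts are preserved by the symmetry of the ladder. So in each step we give the
reasons for the forward tracers only.
\begin{enumerate}\itemsep1pt
\item[(a)] As $w_1^i$ and $\be_1$ are closed to it, the forward tracer of team $i$ moves
to $w_2^j$ and then to $u_2^j$. The backward tracer moves to $u_2^j$ and then to
$w_2^j$. So $P_3,P_4$ fill both vertices.
\item[(b)] Hence $1^+,2^+$ move to $u_2^i$, and $1^-,2^-$ move to $w_2^i$.
\item[(c)] As $w_2^i$ and $\be_0^j$ are closed to it, the forward tracer of team $j$
moves through $w_1^j$ to $\ga_1^j$. The backward tracer moves through $u_1^j$ to $\ga_1^j$.
\item[(d)] As $\ga_0^j,\ga_1^j$ and $w_2^j$ are closed to them, $1^+,2^+$ move through
$\al_2^i$ to $u_3^i$. The tracers $1^-,2^-$ move through $\be_2^i=\al_2^j$ to $w_3^i$.
\item[(e)] As $\ga_0^i$ and $\al_2^j$ are closed to it, the forward tracer of team $i$
moves to $\ga_1^i$. So does the backward tracer.
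\item[(f)] Neither team returns from $\ga_1^i$ or $\ga_1^j$ to rung $1$ or $2$. For the
forward tracer of team $i$, the options $u_1^i,w_2^j$ are closed. For that of team $j$,
the option $w_2^i$ is closed, and so is $u_1^j$, whose out-neighbors are $\al_1$ and
$\ga_0^j$.
\end{enumerate}

Now take $r=3$ and then $r=4$. Assume, as holds for $r=3$, that the heavy tracers have
followed lane $i$ up to $u_r^i$ and $w_r^i$. Put $\ell=r-3$, so that team $\ell$ is
the team whose routes meet rung $r$, and put
\[
e_r:=v^i\ \text{ if }\ell=i,\qquad e_r:=\ga_2^j\ \text{ if }\ell=j.
\]
In both cases the out-neighbors of $w_r^j$ are $\be_{r-1}^j=\al_{r-1}^i$ and $e_r$.
As $w_r^i$ and $\al_{r-1}^i$ are closed to it, the forward tracer of team $\ell$ moves
from $\ga_1^\ell$ through $w_r^j$ to $e_r$. The backward tracer moves through $u_r^j$
to $e_r$. So $P_3,P_4$ fill $e_r$.

Every out-neighbor of $u_r^i$ other than $\al_r^i$ is $\ga_1^\ell$ or $e_r$, so
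$1^+,2^+$ move to $\al_r^i$. The out-neighbors of $\al_r^i=\be_r^j$ are $w_r^j$ and
$u_{r+1}^i$. The first is closed to them, because $\al_{r-1}^i$ and $e_r$ are.
So they move to $u_{r+1}^i$. By symmetry $1^-,2^-$ move through $\be_r^i$ to $w_{r+1}^i$.

Thus the heavy tracers reach $u_5^i$ and $w_5^i$. Since $P_3,P_4$ fill $v^i$, they move
on to $\al_5$ and $\be_5$. Team $j$ has already reached $\ga_2^j$. The forward tracer of
team $i$ is at $v^i$, and $w_5^i$, $\ga_1^i$ and $\al_{3+i}^j$ are closed to it, so it
moves through $u_{3+i}^j$ to $\ga_2^i$. The backward tracer moves through $w_{3+i}^j$
to $\ga_2^i$.

It remains to check the last statement. No edge of the switch leaves $\al_5$ or enters
$\be_5$. The out-neighbors of $\ga_2^i$ in the switch are $u_{3+i}^i$ and $w_{3+i}^j$,
both closed to the forward tracer of team $i$. Those of $\ga_2^j$ are $w_{3+j}^i$ and
$u_{3+j}^j$. Both are closed to the forward tracer of team $j$, the second because its
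out-neighbors are $\ga_1^j$ and $\al_{3+j}^j$. The backward tracers are symmetric.
\end{proof}

We say that the solution puts the switch in the state $i$ given by Lemma \ref{ladder},
and we call channel $1-i$ {\em free}.

\begin{proof}[Proof of Theorem \ref{main}]
Both problems are in NP. We reduce from satisfiability, encoded as a path avoiding
forbidden pairs as in \cite{GMO}. Let a formula with clauses $C_1,\dots,C_M$ be given.
A {\em conflict} is a pair consisting of a positive and a negative occurrence of the
same variable. We may assume that there is at least one conflict.

Take one switch for each conflict, and assign its channel $0$ to the positive
occurrence and its channel $1$ to the negative one. Arrange the switches in a chain,
identifying the right ports of each with the corresponding left ports of the next.
The terminals are the left ports of the first switch:
\[
s_1=s_2=\al,\qquad t_1=t_2=\be,\qquad s_3=t_4=\ga,\qquad s_4=t_3=\de\ .
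\]
Add vertices $c_0,\dots,c_M$. For each occurrence of a literal in a clause $C_a$, add
edges to form an {\em occurrence path} from $c_{a-1}$ to $c_a$, which runs through
all channels assigned to this occurrence, one after another. If there are no such
channels, it is a single edge. Finally, at the right ports of the last switch add the edges
\[
\al_5\,c_0,\qquad c_M\,\be_5,\qquad \ga_2^0\,\ga_2^1,\qquad \ga_2^1\,\ga_2^0\ .
\]
This graph is constructed in polynomial time.

Suppose that the formula is satisfiable, and choose a true occurrence in each clause.
No two chosen occurrences form a conflict, so we can give each switch a state $i$ whose
channel $i$ is not assigned to a chosen occurrence. Let each $P_l$ follow the routes of
$l^+$ through the chain and return along the routes of $l^-$. In between, $P_1$ and
$P_2$ follow the chosen occurrence paths from $c_0$ to $c_M$, while $P_3$ uses the edge
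$\ga_2^0\ga_2^1$ and $P_4$ uses the edge $\ga_2^1\ga_2^0$. By Lemma \ref{routes} this
is a solution.

Conversely, consider any solution. It enters the first switch properly, since all edges
at the terminals belong to that switch. By Lemma \ref{ladder} and induction, it enters
every switch properly and puts it in some state. In particular, $1^+$ follows a lane of
every switch and then arrives at $c_0$.

Suppose that $1^+$ later enters a channel of a switch in state $i$, and let $j=1-i$.
It has already visited $u_5^i$, so it enters the free channel $u_5^j\,v^j\,w_5^j$.
Each of these three vertices has just one out-neighbor off its occurrence path, namely
$\al_5$, $u_{3+j}^i$ and $\be_4^j=\al_4^i$ respectively, and $1^+$ has visited all
three. So it stays on the occurrence path. Therefore $1^+$ traverses one occurrence
path for each clause, using free channels only. Each switch has only one free channel,
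so no two of these occurrences form a conflict. Making them all true satisfies the
formula. This proves the vertex version.

For the edge version, replace each vertex by an edge, whose tail receives all edges
entering the vertex and whose head emits all edges leaving it. Place sources at tails
and sinks at heads. Paths in the new graph correspond to paths in the old one, and no
edge of the new graph is on three of them exactly when no vertex of the old graph is.
Finally, any $x^l$ feasible in \eqref{problem} contains a path from $s_l$ to $t_l$ in
its support, so \eqref{problem} has value zero exactly when such paths exist.
\end{proof}

\begin{proof}[Proof of Corollary \ref{dichotomy}]
For $n>4$, add $n-4$ pairs, each joined by an isolated edge. For $n\leq2$ the problem
is reachability. For $n=3$ the vertex version is polynomial time solvable by
\cite[Theorem 1.2]{BCHKKS}. The edge version reduces to it by attaching a new edge
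entering each $s_l$ and a new edge leaving each $t_l$, and passing to the directed
line graph with these edges as terminals.
\end{proof}

\section{Remarks}\label{remarks}

Our instances have three different sources. In the vertex version this cannot be
lowered unless P$\,=\,$NP, since four paths leaving only two sources can be found in
polynomial time \cite[Lemma 3.4]{BCHKKS}. If eight distinct terminals are preferred,
it suffices to attach a new vertex to each end of each pair.

\medskip
The reduction also shows that the value of \eqref{problem} cannot even be estimated,
and gives a lower bound on the running time of exact algorithms.

\begin{corollary}
Let $n=4$. For every fixed $\varepsilon>0$, it is NP-hard to distinguish instances of
\eqref{problem} of value zero from instances of value at least $d^{1-\varepsilon}$.
Under the Exponential Time Hypothesis, no algorithm decides in time $2^{o(d)}$ whether
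the value is zero.
\end{corollary}

\begin{proof}
Given an instance with $d_0$ edges, replace each edge by a path of
$L=d_0^{\lceil1/\varepsilon\rceil}$ edges. This multiplies the value by $L$, and the new
instance has $d=d_0L$ edges, so $L\geq d^{1-\varepsilon}$.

Under the hypothesis, 3-satisfiability with $M$ clauses has no $2^{o(M)}$ algorithm
\cite{IPZ}. Give each occurrence of a variable its own copy of that variable, and
link the copies by a cycle of implications. The new formula has $O(M)$ clauses and each
variable occurs at most three times. It therefore has $O(M)$ conflicts, and our graph
has $d=O(M)$ edges.
\end{proof}

Finally, one may allow $c$ paths on each edge, that is, forbid $(c+1)$-vulnerable edges.
Unless P$\,=\,$NP, the least number of pairs for which this is NP-complete is $2c$ both
for $c=1$, by \cite{FHW}, and for $c=2$, by Corollary \ref{dichotomy}. For general $c$,
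the problem is NP-complete with $3c-1$ pairs \cite[Theorem 1.1]{BCHKKS}. Our proof does
not extend to $c\geq3$, because the case distinction in Lemma \ref{selector} uses the
fact that $3^+$ and $4^-$ are single tracers, which cannot split between two routes.
It would be interesting to know whether $2c$ pairs suffice for every $c$.

\end{document}
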